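# One for All Kernels: A Non-Linear Transformer can Choose Its RKHS in Context for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with frozen weights can evaluate a policy from transitions placed in its prompt. He, Dong, Lin and Cheng showed that exponential attention can do so by executing kernel temporal-difference (TD) learning. Their kernel is fixed in advance, their output has an offset, and their theorem does not bound the value error. They ask whether the kernel can be adapted in context. We prove that it can, in the same attention-only architecture. One set of weights satisfies an **oracle inequality** over a dictionary of kernels, from a single trajectory of any Markov reward process with bounded states and rewards. No mixing, stationarity or realizability is assumed. With Gaussian kernels, context length $n$ and horizon $H$, the squared error is $\tilde O((H/n)^{2\beta/(2\beta+d_*)})$, simultaneously for every smoothness $\beta$ and intrinsic dimension $d_*$. This is minimax optimal in $n$ and $H$ up to logarithms. We also prove that the earlier construction cannot adapt in this way at any depth or temperature.

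## 1 Introduction

In-context reinforcement learning (RL) asks a single network to handle a new environment using only the experience in its prompt. For policy evaluation, He et al. [1] identified a concrete mechanism: $L$ layers of exponential attention reproduce $L$ steps of kernel TD. Their weights do not depend on the trajectory, so they can be reused on domains whose value functions share a reproducing kernel Hilbert space (RKHS).

Three gaps separate this from a guarantee of cross-domain generalization. First, the output is the TD iterate shifted by an offset. Second, the iterate need not approach the value function, and it can diverge. Third, every domain must suit the same kernel. The authors attribute a failed transfer experiment to this last restriction, and they leave open whether the kernel's parameters, or the kernel itself, can be learned in context.

This paper closes the three gaps. The transformer runs a stabilized TD iteration for each kernel in a dictionary and for each sum of two kernels. It then chooses a kernel by comparing the results.

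**Contributions.**

- **Stable TD without an offset.** The TD layers compute their iterates exactly, and the iterates converge geometrically on every trajectory (Theorem 4.1(i)).
- **Kernel selection in context.** The output meets the best of the single-kernel error bounds, at a statistical cost logarithmic in the number of kernels. This also holds with softmax attention (Theorem 4.1(ii)).
- **Optimal rates across domains.** One transformer adapts to unknown smoothness, intrinsic dimension and relevant state directions (Corollary 6.1). A lower bound matches the rate up to logarithms (Theorem 6.2).
- **A separation.** Predictors that are linear in the rewards, including those of [1, 2, 3], cannot attain these rates simultaneously (Theorem 6.3).

## 2 Related Works

**In-context learning.** Cheng et al. [4] relate nonlinear attention to functional gradient descent. Yan et al. [5] implement kernel ridge regression with softmax attention and a dummy token, a device we also use. Adaptation is known for regression with independent examples. Bai et al. [6] select algorithms on a validation split. Anato et al. [7] implement Lepski's bandwidth rule and separate it from affine predictors. Ching et al. [8] attain minimax rates at known smoothness. These analyses do not cover a dependent trajectory along which the target values are never observed.

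**In-context reinforcement learning.** Wang et al. [2] implement linear TD, and Xie et al. [9] give finite-sample bounds for linear attention with chain of thought. Constructions for control appear in [10, 11]. Besides [1], the closest work is that of Xie et al. [3]. They implement a softmax form of kernel TD and prove convergence on finite state spaces, provided every state is visited and the attention kernel is diagonally dominant. Like them, we store current and successor values in separate rows. Our guarantee needs none of these conditions. To our knowledge, it is the first oracle inequality over kernels for in-context TD.

**Kernel-based reinforcement learning.** Sharp rates for kernel TD with a given kernel are due to Duan et al. [12] for independent transitions, and to Duan and Wainwright [13] for mixing trajectories. The latter show that look-ahead mitigates misspecification, and they list data-driven tuning as open. Model selection in offline RL is studied in [14, 15, 16].

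Our single-kernel analysis builds on the pathwise least-squares TD of Lazaric et al. [17], who alter the last transition to obtain in-sample bounds without mixing. We also borrow the method of mixtures [18], the comparison principle of Goldenshluger and Lepski [19], Hutchinson's trace estimator [20], and PAC-Bayesian analysis with Gaussian process priors [21].

## 3 Settings

**Reinforcement Learning.** A Markov reward process (MRP) has a Borel state space $\mathcal S\subseteq[-1,1]^d$ and a discount $\gamma\in(0,1)$. Given $\mathcal F_t=\sigma(s_0,r_0,\dots,r_{t-1},s_t)$, the law of $(r_t,s_{t+1})$ depends only on $s_t$. Write $\mathcal T$ for the transition kernel and $H=1/(1-\gamma)$. We scale rewards so that $|r_t|\le 1-\gamma$. Then

$$V(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big]\in[-1,1].$$

Errors are measured in the $L^2$ norm $\|\cdot\|_{\mu_\tau}$ of

$$\mu_\tau=\frac1n\sum_{t<n}\mathcal T^\tau(s_t,\cdot),\qquad \tau=0,1,2,\dots$$

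Thus $\mu_0$ is uniform on the context states. For $\tau\ge1$, a query is drawn by restarting from a random context state and taking $\tau$ fresh steps. If every $\mathcal T^\tau(s,\cdot)$ is within $1/n$ of a law $\mu$ in total variation, then the mean squares of a bounded error under $\mu_\tau$ and $\mu$ differ by $O(1/n)$.

**Transformer.** We use the architecture of [1], with the temperature absorbed into the key matrices. The input has context columns $z_0,\dots,z_{n-1}$ and a query column $z_n$. A layer maps

$$z_i\;\mapsto\; z_i+\sum_{\text{heads}}\ \sum_{t<n}\exp\big(\langle \mathsf Kz_t,\mathsf Qz_i\rangle\big)\,\mathsf Vz_t. \tag{1}$$

There are no feed-forward blocks or positional encodings. The output is one entry of the final query column.

**Nonlinear Activation.** A *dictionary* is a list of positive semidefinite kernels

$$\kappa_k(x,y)=\exp\big(x^\top W_ky+\chi_k(x)+\chi_k(y)\big),\qquad k=1,\dots,m,$$

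where $W_k\succeq0$ and $\chi_k$ is a polynomial of degree at most two. This covers the kernel $\exp(x^\top y/\delta)$ of [1], all Gaussian kernels, and their positive multiples. Let $\mathcal H_k$ be the RKHS of $\kappa_k$ on $[-1,1]^d$, and let $\bar\kappa\ge1$ bound every $\kappa_k(x,x)$ there.

## 4 The In-Context Adaptive Kernel TD Update

**Notation.** Fix a look-ahead $w$ with $1\le w\le\lceil H\rceil\le n$, and put

$$\rho=\gamma^w,\qquad q=\frac1{1-\rho},\qquad \nu=wq^2,\qquad \Lambda=1+\log(1+n\bar\kappa).$$

Since $H/w\le q\le1+H/w$, we have $qH\le\nu\le3qH$. One-step TD has $q=H$, whereas $w=\lceil H\rceil$ gives $q\le2$.

For a function $f$, let $|f|^2=\sum_{t<n}f(s_t)^2$, and let $\bar f$ be $f$ clipped to $[-1,1]$. We also write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$. Constants $C$ are absolute unless stated otherwise.

**Kernel TD update.** Define

$$R_t=\sum_{i<w}\gamma^ir_{t+i},\qquad s_t'=s_{(t+w)\bmod n},\qquad b_t(f)=q\big(R_t+\rho f(s_t')-f(s_t)\big).$$

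The last $w$ successors wrap around, so the successors are a permutation of the context states. Let $\kappa_{jk}=\kappa_j+\kappa_k$ for $j\ne k$, and $\kappa_{kk}=\kappa_k$. Starting from zero, iterate

$$f_{jk}^{(\ell+1)}=(1-\eta)f_{jk}^{(\ell)}+\eta\sum_{t<n}b_t\big(f_{jk}^{(\ell)}\big)\,\kappa_{jk}(s_t,\cdot),\qquad \eta=\frac1{8qn\bar\kappa}. \tag{2}$$

The limit exists by Lemma B.1. Call it $f_{jk}$, and write $f_k=f_{kk}$.

**Kernel selection.** Let $K_k$ be the Gram matrix of $\kappa_k$ on the context. Let $\sigma\in\{\pm1\}^n$ be uniform and independent of the trajectory. The effective dimension, its estimate and the penalty are

$$N_k=\operatorname{tr}K_k(I+K_k)^{-1},\qquad \hat N_k=\sigma^\top K_k(I+K_k)^{-1}\sigma,\qquad p_k=32\nu\Lambda\hat N_k.$$

Kernel $k$ receives the score

$$c_k=\|f_k\|_{\mathcal H_k}^2+3p_k+\max_j\big\{|f_k-f_{jk}|^2-2p_j\big\}. \tag{3}$$

A low score means that the fit is simple and changes little when a second kernel is added.

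**Initialization.** For a query $x\in[-1,1]^d$, the prompt is the following matrix, padded with zero rows:

$$Z_0=\begin{bmatrix}s_0&\cdots&s_{n-1}&x\\ s_0'&\cdots&s_{n-1}'&0\\ R_0&\cdots&R_{n-1}&0\\ \sigma_0&\cdots&\sigma_{n-1}&0\\ 1&\cdots&1&1\end{bmatrix}.$$

For $w=1$, the first three block rows are the prompt of [1] with one successor changed. We denote the output by $\hat V(x)$.

### 4.1 Main Theoretical Result

**Theorem 4.1 (In-context TD with kernel selection).** *Fix $d,\gamma,w,n$ and a dictionary of $m$ kernels. There is a transformer of the form (1), depending only on these data, with $O(d+m^2)$ rows and $O(dm+m^2)$ heads per layer, that has the properties below. It consists of $L=O(qn\bar\kappa\log(n\bar\kappa))$ TD layers and $O(\log(2m)\log(mn\bar\kappa))$ other layers.*

*(i) If the $\chi_k$ are affine, as in [1], then after $\ell\le L$ layers the query column contains exactly $(1-\eta)^{-\ell}f_{jk}^{(\ell)}(x)$ for all $j,k$. For every dictionary and every trajectory,*

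$$\|f_{jk}^{(\ell)}-f_{jk}\|_\infty\le\sqrt{n\bar\kappa}\,(1-\eta)^{\ell/2}.$$

*(ii) Take any MRP, any initial distribution, any $\tau\ge0$ and any $\varepsilon\in(0,1)$. Put $\iota=\log(4m^2/\varepsilon)$. With probability at least $1-\varepsilon$,*

$$\|\hat V-V\|_{\mu_\tau}^2\le C\Big(1+\frac\tau H\Big)\min_k\left\{\inf_{f\in\mathcal H_k}\Big(q\|f-V\|_{\mu_0}^2+\frac{\|f\|_{\mathcal H_k}^2}n\Big)+\frac{qH\Lambda(N_k+\iota)}n\right\}. \tag{4}$$

*A softmax transformer of the same order of size also satisfies (4), if one constant column is appended to the prompt.*

**Discussion.** The weights are fixed before the MRP is chosen, and the minimum in (4) is taken afterwards. Different domains may therefore use different RKHSs. The value function need not lie in any of them and may be discontinuous. Rescaling a kernel changes its regularization, so (4) also covers the choice of ridge parameter.

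The update of [1] is not stable as it stands. Take one transition from $1/2$ to $1$ with nonzero reward, $\kappa(x,y)=e^{xy}$ and $\gamma=0.9$. With any constant step $\alpha>0$, each of its layers multiplies the TD residual by $1+\alpha(0.9e^{1/2}-e^{1/4})>1$. This is the classical instability of bootstrapping [22], and the wrap-around removes it.

**Proof of Theorem 4.1.** Part (i) follows from Lemmas A.1 and B.1. For part (ii), Lemma A.4 gives a transformer of the stated size with the following property. For each context there is a probability vector $\pi$, independent of the query, such that

$$\Big\|\hat V-\sum_k\pi_k\bar f_k\Big\|_\infty\le\frac1n,\qquad \sum_k\pi_kc_k\le\min_kc_k+1. \tag{5}$$

Lemma A.5 gives the same for softmax. We deduce (4) from (5).

**The good event.** Put

$$a_k=\inf_{f\in\mathcal H_k}\big(q|f-V|^2+\|f\|_{\mathcal H_k}^2\big),\qquad \Gamma_k=\log\det(I+K_k).$$

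Apply Lemma B.3 to every pair of kernels, and Lemmas B.4 and B.5 to every single kernel. The total failure probability is at most $(m^2+3m)e^{-\iota}\le\varepsilon$. On the remaining event, Lemma B.5 gives

$$16\nu\Gamma_k\le p_k+C\nu\Lambda\iota,\qquad p_k\le C\nu\Lambda(N_k+\iota). \tag{6}$$

The RKHS $\mathcal H_{jk}$ of $\kappa_{jk}$ contains $\mathcal H_j$ and $\mathcal H_k$, and these inclusions do not increase norms [23]. Its log-determinant is at most $\Gamma_j+\Gamma_k$ by Lemma B.5. Hence Lemma B.3 gives, with $\Delta=C\nu\Lambda\iota\ge1$,

$$|f_{jk}-V|^2+\|f_{jk}\|_{\mathcal H_{jk}}^2\le8\min(a_j,a_k)+p_j+p_k+\Delta. \tag{7}$$

**A good kernel has a low score.** Fix any index $\star$. Two applications of (7) show that, for every $j$,

$$|f_\star-f_{j\star}|^2\le2|f_\star-V|^2+2|f_{j\star}-V|^2\le32a_\star+6p_\star+2p_j+4\Delta.$$

Using (7) once more for $\|f_\star\|_{\mathcal H_\star}^2$, we obtain

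$$c_\star\le40a_\star+11p_\star+5\Delta. \tag{8}$$

**A low score certifies accuracy.** Let $k$ be arbitrary. Taking $j=k$ in (3) gives $\|f_k\|_{\mathcal H_k}^2+p_k\le c_k$. Taking $j=\star$ gives $|f_k-f_{\star k}|^2\le c_k+2p_\star$. With (7), these imply

$$|f_k-V|^2\le2|f_k-f_{\star k}|^2+2|f_{\star k}-V|^2\le4c_k+16a_\star+6p_\star+2\Delta.$$

By (6) and $\nu\ge H$, we also have $\tau(\Gamma_k+\iota)\le C(\tau/H)(c_k+\Delta)$. Lemma B.4 now yields

$$n\|\bar f_k-V\|_{\mu_\tau}^2\le C(1+\tau/H)(c_k+a_\star+p_\star+\Delta).$$

**Averaging.** Average this inequality with weights $\pi_k$. Convexity, (5) and (8) give

$$n\|\hat V-V\|_{\mu_\tau}^2\le C(1+\tau/H)(a_\star+p_\star+\Delta).$$

Bound $p_\star$ by (6), use $\nu\le3qH$, and minimize over $\star$. This proves (4). ∎

## 5 Limitations

**Size and precision.** The depth is nearly linear in $n$ for fixed $q$ and $\bar\kappa$, and we do not claim it is optimal. Like [1], we assume real arithmetic. The layers outside the TD stage and the softmax version come from limiting arguments, and we do not bound their weights. We prove that suitable weights exist, not that pretraining finds them.

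**Prompt and error measure.** The optimal dependence on $H$ uses multi-step transitions. With $w=1$, our rates lose a factor of $H$ and remain optimal in $n$. The sign row can be removed by hard-wiring upper bounds on the $N_k$ in place of $\hat N_k$, in which case those bounds replace $N_k$ in (4). The guarantee is an average over queries, and it does not exploit small Bellman variance as [12, 13] do.

## 6 Cross-Domain Generalization

The results of this section are proved in Appendix C. Write $\|g\|_{C^\beta}\le1$ if the partial derivatives of $g:\mathbb R^d\to\mathbb R$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by one, and those of the top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

### 6.1 One Model for All Smoothness Classes

Consider the kernels

$$\nu^{-1}\exp\Big(-\frac{\|B(x-y)\|^2}{2h^2}\Big),\qquad h\in\{1,\tfrac12,\dots,2^{-\lceil\log_2n\rceil}\}.$$

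The *bandwidth dictionary* takes $B=I$. It adapts the temperature, using $O(d+\log^2n)$ rows and $O(qn\log n)$ layers. The *metric dictionary* lets $B$ range over a $1/n$-net of the $d\times d$ matrices of operator norm at most one. It also learns which directions of the state matter, at the cost of $m=n^{O(d^2)}$ kernels.

**Corollary 6.1 (Adaptive rates).** *Let $\beta>0$ and $1\le d_*\le d$. Let $B=I$ for the bandwidth dictionary, and let $B$ be any matrix with $\|B\|\le1$ for the metric dictionary. Suppose that $B\mathcal S$ is covered by $C_0h^{-d_*}$ balls of radius $h$ for each $h\le1$. For each $\tau$, with probability at least $1-1/n$, every $g$ with $\|g\|_{C^\beta}\le1$ satisfies*

$$\|\hat V-V\|_{\mu_\tau}^2\le Cq\Big(1+\frac\tau H\Big)\left[\|V-g(B\,\cdot)\|_{\mu_0}^2+\Big(\frac Hn\Big)^{\frac{2\beta}{2\beta+d_*}}\log^{d+1}n\right],$$

*where $C$ depends only on $\beta,d,C_0$. The transformer does not depend on $\beta,d_*,B,C_0$ or $\tau$.*

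### 6.2 Optimality

**Theorem 6.2 (Minimax lower bound).** *Let $\gamma\ge1/2$, $n\ge H$, $\beta>0$ and $d_*\in\{1,\dots,d\}$. There is a finite family of MRPs, started from a common stationary law $\mu$, with the following properties. Each satisfies the covering condition with $B=I$ and $C_0=C_0(d)$. Each value function extends to a function with $C^\beta$ norm at most one. Each chain is within $1/n$ of $\mu$ after $O(H\log n)$ steps from any state. For every estimator $\tilde V$ based on $2n$ transitions, some member of the family has*

$$\mathbb E\|\tilde V-V\|_\mu^2\ge c(\beta,d)\,(H/n)^{2\beta/(2\beta+d_*)},\qquad c(\beta,d)>0.$$

Our prompt uses fewer than $2n$ transitions, and $\|\hat V\|_\infty\le2$ by (5). With $w=\lceil H\rceil$, Corollary 6.1 therefore matches this lower bound within a factor of $O(\log^{d+2}n)$.

**Fixed Kernels Fail.** Call a predictor *reward-linear* if $\tilde V(x)=\sum_{t<2n}\lambda_t(x)r_t$, where the functions $\lambda_t$ may depend arbitrarily on the observed states. In the TD constructions of [1, 2, 3], attention scores depend only on states. These constructions are thus reward-linear at every depth and for all temperatures and step sizes.

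For $g:[0,1]\to[-1,1]$ with mean zero, consider independent uniform states in $[0,1]$. Given the states, let the rewards be independent, equal to $\pm1/H$, with means $g(s_t)/H$. Then $V=g/H$. Let $\mathcal R(g)=\mathbb E\|\tilde V-V\|_{L^2[0,1]}^2$.

**Theorem 6.3 (Separation).** *For every reward-linear predictor, there is such a $g$ that is 1-Lipschitz and satisfies*

$$\mathcal R(g)\ge\frac1{400H^2\,\big(1+16nH^2\mathcal R(0)\big)^2}.$$

Fix $\gamma$. A reward-linear predictor with error $\tilde O(1/n)$ on the flat domain $g=0$ has error at least $1/\operatorname{polylog}n$ on some Lipschitz domain. With the bandwidth dictionary, our transformer has error $\tilde O(n^{-2/3})$ on all these Lipschitz domains, by Corollary 6.1 with $\tau=1$. It also has error $\tilde O(1/n)$ on the flat one, by (4) and Lemma C.1(b) with $h=1$.

## 7 Discussion

Domains need not share an RKHS for one transformer to evaluate policies on all of them. Attention heads add, so the heads that run TD for individual kernels also run it for their sums. Comparing these fits identifies a suitable kernel without validation data. Theorem 6.3 shows that some nonlinear use of the rewards, such as this comparison, is necessary. Whether pretraining discovers such a mechanism, and whether it extends to control, remain open.

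## A Construction Lemmas

**Lemma A.1 (TD layers).** *Suppose that, in a column with states $(s,s')$, the numbers $\chi_k(s)$ and $\chi_k(s')$ are fixed linear functions of the entries. For any $\omega>0$, steps $\alpha_\ell$ and successors $s_t'$, consider*

$$f_{jk}^{(\ell+1)}=\omega f_{jk}^{(\ell)}+\alpha_\ell\sum_{t<n}b_t\big(f_{jk}^{(\ell)}\big)\kappa_{jk}(s_t,\cdot),\qquad f_{jk}^{(0)}=0.$$

*There are layers with $2m$ heads each such that, after $\ell$ of them, every column holds $u_{jk}=\omega^{-\ell}f_{jk}^{(\ell)}(s)$ and $u_{jk}'=\omega^{-\ell}f_{jk}^{(\ell)}(s')$ for all unordered pairs $\{j,k\}$, including $j=k$.*

**Proof.** The claim holds at $\ell=0$. Assume it at $\ell$.

**Step 1: keys and queries.** Give kernel $k$ two heads. Both have the key $(W_k^{1/2}s_t,\chi_k(s_t),1)$. Their queries are $(W_k^{1/2}s,1,\chi_k(s))$ and the same vector with $s'$ in place of $s$. Their attention weights are therefore $\kappa_k(s_t,s)$ and $\kappa_k(s_t,s')$.

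**Step 2: values.** The number

$$\alpha_\ell\,\omega^{-\ell-1}b_t\big(f_{jk}^{(\ell)}\big)=\alpha_\ell\,\omega^{-\ell-1}q\big(R_t+\omega^\ell(\rho u_{jk,t}'-u_{jk,t})\big)$$

is linear in column $t$. For every pair containing $k$, the first head of kernel $k$ sends this value to row $u_{jk}$, and the second sends it to row $u_{jk}'$.

**Step 3: summing the heads.** Row $u_{jk}$ gains $\alpha_\ell\omega^{-\ell-1}\sum_tb_t(f_{jk}^{(\ell)})\kappa_{jk}(s_t,s)$, so it becomes $\omega^{-\ell-1}f_{jk}^{(\ell+1)}(s)$. The same holds at $s'$. ∎

With $m=w=\omega=1$ and the true successors, this is the theorem of [1] without its offset. We use $\omega=1-\eta$ and $\alpha_\ell=\eta$. In $m$ further rows, the same heads run (2) for $\kappa_k$ with the residual $\sigma_t-f(s_t)$. We call this the *probe recursion*. Its fixed point $\phi_k$ has context values $K_k(I+K_k)^{-1}\sigma$.

A *polynomial step* of size $T$ adds to every column $z$ a fixed sum of $T$ terms $\langle a,z\rangle^eu$, where $a,u$ are vectors and $e\le3$. Such steps can overwrite rows, and they can multiply rows because $4ab=(a+b)^2-(a-b)^2$.

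**Lemma A.2 (Polynomial steps).** *Consider a composition of attention layers and polynomial steps, none of which writes to the row of ones. On the set of prompts, it is a uniform limit of transformers of the same depth and width, in which a step of size $T$ uses at most $4T$ heads.*

**Proof.** Let a head take its key and value from the row of ones. It can then add $\exp(\langle a,z\rangle)u$ to each column $z$, for any $a$ and $u$. The function $((\exp(\theta\langle a,z\rangle)-1)/\theta)^e$ is a combination of at most four such exponentials. As $\theta\to0$, it tends to $\langle a,z\rangle^e$ uniformly on compact sets.

For the composition, use induction on depth. The prompts lie in a compact set, so the exact inputs of the last map do too. Approximate that map on those inputs by an attention layer. This layer is uniformly continuous on a compact neighbourhood of them. It therefore suffices to approximate the preceding composition closely enough, which the induction hypothesis allows. ∎

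**Lemma A.3 (Approximate maximum).** *Suppose a column holds scores $a_1,\dots,a_m\in[-U,U]$ and numbers $y_1,\dots,y_m$. Let $0<\epsilon\le1\le U$. Then $O(\log(2m)\log(2mU/\epsilon))$ polynomial steps of size $O(m)$, using $O(m)$ rows, compute $\sum_k\pi_ka_k$ and $\sum_k\pi_ky_k$. Here $\pi$ is a probability vector depending only on the scores, and $\sum_k\pi_ka_k\ge\max_ka_k-\epsilon$.*

**Proof.** For two scores $a,a'$, set $x_0=(a-a')/(2U)$ and run the Newton–Schulz iteration $x_{i+1}=(3x_i-x_i^3)/2$. It preserves signs and the interval $[-1,1]$. Moreover,

$$1-x_{i+1}^2=(1-x_i^2)^2(1-x_i^2/4).$$

Hence $1-|x_J|\le\exp(-2^Jx_0^2)$. Combine $(a,y)$ and $(a',y')$ with weights $(1+x_J)/2$ and $(1-x_J)/2$. The combined score falls short of $\max(a,a')$ by $U|x_0|(1-|x_J|)\le U2^{-J/2}$. Repeat along a binary tree of depth $\lceil\log_2m\rceil$, with $J=O(\log(2mU/\epsilon))$. ∎

**Lemma A.4 (The full network).** *A transformer of the size stated in Theorem 4.1 satisfies (5), with $1/(2n)$ in place of $1/n$.*

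**Proof.** **Step 1: fitting.** If some $\chi_k$ is not affine, one polynomial step of size $O(dm)$ computes all $\chi_k(s)$ and $\chi_k(s')$, since a quadratic form is a combination of $d$ squares. Then apply $L$ layers from Lemma A.1.

**Step 2: scoring.** Pairing the fixed-point equation for $f_k$ with $f_k$ gives the first of the identities

$$\|f_k\|_{\mathcal H_k}^2=\sum_tf_k(s_t)b_t(f_k),\qquad \hat N_k=\sum_t\sigma_t\phi_k(s_t),\qquad |f_k-f_{jk}|^2=\sum_t\big(f_k(s_t)-f_{jk}(s_t)\big)^2.$$

One polynomial step of size $O(m^2)$ forms these summands, with the $L$-th iterates in place of their limits. One head with $\mathsf K=0$ sums them over the context and writes the sums to every column. The sums do not depend on the query.

By Lemma B.1 and $H\le n$, all iterates and all coefficients in (3) are at most $(n\bar\kappa)^C$ in magnitude. Using iterates therefore changes each score and each query value by at most $(n\bar\kappa)^C(1-\eta)^{L/2}$. This is below $1/(8n)$ for some $L=O(\eta^{-1}\log(n\bar\kappa))$. Running $m$ copies of Lemma A.3 in parallel gives scores $\tilde c_k$ within $1/4$ of $c_k$.

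**Step 3: selecting.** Since $\bar f=\min(1,\max(-1,f))$, two uses of Lemma A.3 per kernel give numbers $y_k$ within $1/(4n)$ of $\bar f_k(x)$. Apply Lemma A.3 to the scores $-\tilde c_k$ and the numbers $y_k$, with $\epsilon=1/2$. The resulting $\pi$ does not depend on the query and satisfies $\sum_k\pi_kc_k\le\min_kc_k+1$. Finally, apply Lemma A.2 with accuracy $1/(4n)$. ∎

**Lemma A.5 (Softmax).** *The output of this transformer is a uniform limit of outputs of softmax transformers with the same depth and number of heads, one more row, and one more column.*

**Proof.** Add a flag row, equal to zero in the existing columns. Add a dummy column whose only nonzero entry is a flag equal to one. The softmax ranges over the context and the dummy column. Let $o_i$ be the entry of column $i$ in the row of ones, so that $o_i=0$ for the dummy.

In each head, add the bilinear term $T\,\mathrm{flag}_t\,(o_i+2\,\mathrm{flag}_i)$ to the score $\alpha_{ti}=\langle\mathsf Kz_t,\mathsf Qz_i\rangle$, and multiply $\mathsf V$ by $e^T$. An ordinary column and the dummy column then receive, respectively,

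$$\frac{\sum_{t<n}e^{\alpha_{ti}}\mathsf Vz_t}{1+e^{-T}\sum_{t<n}e^{\alpha_{ti}}}\qquad\text{and}\qquad\frac{e^T\sum_{t<n}\mathsf Vz_t}{e^{2T}+n}.$$

As $T\to\infty$, these tend to the head's output in (1) and to zero, uniformly on compact sets. The induction in Lemma A.2 completes the proof. ∎

## B Statistical Lemmas

Fix one kernel $\kappa=\kappa_{jk}$, with RKHS $\mathcal H$ and norm $\|\cdot\|$. Let $\Phi f=(f(s_t))_{t<n}$, and put

$$K=\Phi\Phi^*,\qquad M=K(I+K)^{-1}=\Phi(I+\Phi^*\Phi)^{-1}\Phi^*,\qquad \Gamma=\log\det(I+K).$$

Let $S$ be the permutation matrix with $(Su)_t=u_{(t+w)\bmod n}$. Put $A=q(I-\rho S)$ and $y=(qR_t)_{t<n}\in[-1,1]^n$, so that $b(f)=y-A\Phi f$. Because $S$ is orthogonal,

$$|u|^2\le\langle u,Au\rangle,\qquad |Au|^2=2q\langle u,Au\rangle-q^2(1-\rho^2)|u|^2\le2q\langle u,Au\rangle. \tag{9}$$

**Lemma B.1 (Convergence).** *The iteration (2) has a unique fixed point $\hat f$. It satisfies $\|\hat f\|_\infty\le\sqrt{n\bar\kappa}$ and $\|f^{(\ell)}-\hat f\|_\infty\le\sqrt{n\bar\kappa}(1-\eta)^{\ell/2}$. The same holds for the probe recursion.*

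**Proof.** With $G=I+\Phi^*A\Phi$, the update is $f\mapsto f-\eta(Gf-\Phi^*y)$. By (9) and $\|K\|\le2n\bar\kappa$,

$$\|Gf\|^2\le2\|f\|^2+8qn\bar\kappa\langle\Phi f,A\Phi f\rangle\le\eta^{-1}\langle f,Gf\rangle.$$

Thus $\|f-\eta Gf\|^2\le\|f\|^2-\eta\langle f,Gf\rangle\le(1-\eta)\|f\|^2$, so the update is a contraction. Its fixed point obeys

$$\|\hat f\|^2+|\hat f|^2\le\langle\hat f,G\hat f\rangle=\langle\Phi\hat f,y\rangle\le|\hat f|^2+n/4.$$

Both bounds now follow from $\|f\|_\infty\le\sqrt{2\bar\kappa}\|f\|$. For the probe, take $A=I$ and $y=\sigma$. The two inequalities in (9) still hold. ∎

**Lemma B.2 (Delayed increments).** *Let $a\ge1$ be an integer. If $Y_t$ is $\mathcal F_{t+a}$-measurable and $\mathbb E[e^{Y_t}\mid\mathcal F_t]\le1$, then $\mathbb E\exp(a^{-1}\sum_{t<n}Y_t)\le1$.*

**Proof.** Let $\Sigma_i$ be the sum of the $Y_t$ with $t\equiv i\pmod a$. Successive conditioning gives $\mathbb Ee^{\Sigma_i}\le1$. By convexity, $\exp(a^{-1}\sum_i\Sigma_i)\le a^{-1}\sum_ie^{\Sigma_i}$. ∎

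The next two proofs use a centered Gaussian process $\mathcal G$ with covariance $\kappa$, independent of the trajectory. Take $\mathcal G=\sum_i\zeta_i\psi_i$, with independent standard normal $\zeta_i$ and an orthonormal basis $(\psi_i)$ of $\mathcal H$. The series converges almost surely at each point. Setting it to zero wherever it diverges gives a jointly measurable version.

**Lemma B.3 (One kernel).** *Let $\iota\ge1$. With probability at least $1-e^{-\iota}$, every $f\in\mathcal H$ satisfies*

$$|\hat f-V|^2+\|\hat f\|^2\le8\big(q|f-V|^2+\|f\|^2\big)+16\nu\Gamma+96\nu\iota.$$

**Proof.** Let $v=(V(s_t))_{t<n}$, $z=y-Av$ and $\Xi^2=z^\top Mz$.

**Step 1: a deterministic bound.** Put $\hat e=\Phi\hat f-v$ and $e=\Phi f-v$, and define

$$X^2=\langle\hat e,A\hat e\rangle+\|\hat f\|^2,\qquad Y^2=q|e|^2+\|f\|^2.$$

The fixed-point equation reads $\hat f=\Phi^*(z-A\hat e)$. Pairing it with $\hat f-f$ gives

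$$X^2=\langle e,A\hat e\rangle+\langle f,\hat f\rangle+\langle\hat f-f,\Phi^*z\rangle.$$

By (9) and Cauchy–Schwarz, the first two terms total at most $\sqrt2XY$. By Cauchy–Schwarz for the form $I+\Phi^*\Phi$, the third is at most

$$\Xi\,\big(\|\hat f-f\|^2+|\hat e-e|^2\big)^{1/2}\le\Xi(X+Y).$$

The inequality $X^2\le\sqrt2XY+\Xi(X+Y)$ forces $X\le2(Y+\Xi)$. Hence $|\hat e|^2+\|\hat f\|^2\le X^2\le8Y^2+8\Xi^2$.

**Step 2: the noise.** Let $\xi_t=q(R_t+\rho V(s_{t+w})-V(s_t))$, which is $\mathcal F_{t+w}$-measurable. Given $\mathcal F_t$, it has mean zero by the Bellman equation, and it lies in an interval of length $2q$. For a fixed measurable function $g$, Hoeffding's lemma shows that

$$Y_t=wg(s_t)\xi_t-\tfrac12w^2q^2g(s_t)^2$$

meets the hypothesis of Lemma B.2 with $a=w$. Therefore

$$\mathbb E\exp\Big(\sum_{t<n}g(s_t)\xi_t-\frac\nu2|g|^2\Big)\le1.$$

Substitute $g=\mathcal G/\sqrt\nu$ and integrate over $\mathcal G$ first. Its context values have law $\mathcal N(0,K)$, so

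$$\mathbb E\exp\Big(\frac{\xi^\top M\xi}{2\nu}-\frac\Gamma2\Big)\le1.$$

By Markov's inequality, $\xi^\top M\xi\le\nu(\Gamma+2\iota)$ with probability at least $1-e^{-\iota}$.

**Step 3: the wrap-around.** The vectors $z$ and $\xi$ differ only in their last $w$ entries, by at most $2q$ in each. Thus $|z-\xi|^2\le4\nu$. Since $0\preceq M\preceq I$, we get $\Xi^2\le2\nu(\Gamma+2\iota)+8\nu$. Insert this into Step 1. ∎

**Lemma B.4 (Fresh queries).** *Let $\iota\ge1$ and $\tau\ge0$. With probability at least $1-e^{-\iota}$, every $f\in\mathcal H$ satisfies*

$$n\|\bar f-V\|_{\mu_\tau}^2\le16|f-V|^2+8\|f\|^2+32\tau(\Gamma+\iota).$$

**Proof.** For $\tau=0$, this holds because clipping does not increase the error. Let $\tau\ge1$, and put $E_g=\min\{1,(g-V)^2\}$.

**Step 1: a fixed function.** A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So Lemma B.2 applies, with $a=\tau$, to $Y_t=\frac12(\mathcal T^\tau E_g)(s_t)-E_g(s_{t+\tau})$. Also $\sum_{t<n}E_g(s_{t+\tau})\le|g-V|^2+\tau$. Hence $\mathbb Ee^{F(g)}\le1$, where

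$$F(g)=\frac1\tau\Big(\frac n2\int E_g\,d\mu_\tau-|g-V|^2\Big)-1.$$

**Step 2: change of measure.** Let $\Pi$ be the law of $\sqrt\tau\,\mathcal G$. By Tonelli's theorem and Markov's inequality, $\int e^F\,d\Pi\le e^\iota$ with probability at least $1-e^{-\iota}$. On this event, the Donsker–Varadhan inequality gives

$$\int F\,dQ\le\mathrm{KL}(Q\|\Pi)+\iota$$

for all $Q\ll\Pi$ at once.

Choose $Q$ Gaussian with mean $f$ and covariance operator $\tau(I+\Phi^*\Phi)^{-1}$, in the coordinates $(\psi_i)$. It differs from $\Pi$ only on the finite-dimensional span of $f$ and the functions $\kappa(s_t,\cdot)$. The usual Gaussian formulas give

$$\mathrm{KL}(Q\|\Pi)=\tfrac12\big(\|f\|^2/\tau+\Gamma-\operatorname{tr}M\big),\qquad \int|g-V|^2\,dQ=|f-V|^2+\tau\operatorname{tr}M.$$

Under $Q$, each $g(s)$ is symmetric about $f(s)$, so $\int E_g(s)\,dQ\ge E_f(s)/2$. Using $\operatorname{tr}M\le\Gamma$, we conclude that

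$$\frac n4\int E_f\,d\mu_\tau\le|f-V|^2+\tfrac12\|f\|^2+\tau(\Gamma+\iota+1).$$

The lemma follows because $(\bar f-V)^2\le4E_f$. ∎

**Lemma B.5 (The penalty).** *We have $\log\det(I+K_j+K_k)\le\Gamma_j+\Gamma_k$ and $\Gamma_k\le\Lambda N_k$. For each $k$, with probability at least $1-2e^{-\iota}$, we have $|\hat N_k-N_k|\le N_k/2+C\iota$.*

**Proof.** The first claim follows from

$$\det(I+K_j+K_k)=\det(I+K_j)\det\big(I+K_k^{1/2}(I+K_j)^{-1}K_k^{1/2}\big)$$

and $(I+K_j)^{-1}\preceq I$. For the second, sum the inequality $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ over the eigenvalues $u\le n\bar\kappa$ of $K_k$.

For the third, condition on the trajectory and let $M=K_k(I+K_k)^{-1}$. The Hanson–Wright inequality [24, Theorem 1.1] states that, for an absolute $c>0$,

$$\Pr\big(|\sigma^\top M\sigma-\operatorname{tr}M|>u\big)\le2\exp\big(-c\min\{u^2/\|M\|_F^2,\ u/\|M\|\}\big).$$

Here $\|M\|\le1$ and $\|M\|_F^2\le N_k$. At $u=N_k/2+2\iota/c$, the minimum is at least $u/2\ge\iota/c$. ∎

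## C Proofs for Cross-Domain Generalization

In this appendix, constants may depend on $\beta$, $d$ and $C_0$. The first lemma follows the approximation method of [25, 26].

**Lemma C.1 (Gaussian kernels).** *Let $\mathcal X\subset\mathbb R^d$ be covered by $D$ balls of radius $h\le1$, and let $\kappa(x,y)=\exp(-\|x-y\|^2/(2h^2))$.*

*(a) If $\|g\|_{C^\beta}\le1$, some $f\in\mathcal H_\kappa$ has $\sup_{x\in\mathcal X}|f(x)-g(x)|\le C(h^\beta+1/n)$ and $\|f\|^2\le CD\log^{d/2}n$.*

*(b) The Gram matrix of any $n$ points of $\mathcal X$ has $\operatorname{tr}K(I+K)^{-1}\le CD\log^dn$.*

**Proof.** (a) Let $J=\lceil\beta\rceil$ and $\zeta\sim\mathcal N(0,I_d)$. Choose $b=O(\sqrt{\log n})$ with $\Pr(J\|\zeta\|>b)\le1/n$. Enlarge the covering balls to radius $(1+b)h$. Let $u$ equal $g$ on their union and zero elsewhere, and set

$$f(x)=\sum_{j=1}^J(-1)^{j+1}\binom Jj\,\mathbb E\,u(x+jh\zeta).$$

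For $x\in\mathcal X$, replacing $u$ by $g$ changes this by at most $2^J/n$. After that replacement, $g(x)-f(x)$ is, up to sign, the expected $J$-th finite difference of $g$ with step $h\zeta$. This difference annihilates the Taylor polynomial of degree $J-1$, so its expectation is $O(h^\beta)$.

With $\mathfrak F$ denoting the Fourier transform, the Gaussian RKHS norm is

$$\|f\|^2=c_dh^{-d}\int|\mathfrak Ff(\omega)|^2e^{h^2\|\omega\|^2/2}\,d\omega.$$

Since $|\mathfrak Ff(\omega)|\le2^Je^{-h^2\|\omega\|^2/2}|\mathfrak Fu(\omega)|$, Plancherel's theorem gives $\|f\|^2\le Ch^{-d}\int u^2\le CD(1+b)^d$.

(b) For a covering ball with center $x_0$, write $\tilde x=(x-x_0)/h$. The functions $e_\alpha(x)=e^{-\|\tilde x\|^2/2}\tilde x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices, form a feature map for $\kappa$. For $x$ in the ball, the squared distance from $\kappa(x,\cdot)$ to the span of the $e_\alpha$ of degree below $J'$ is therefore at most $\sum_{j\ge J'}1/j!$. This is at most $1/n$ for some $J'=O(\log n)$.

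Adding these spans over all balls gives a subspace of dimension $D'\le CD\log^dn$. The $n$ kernel sections have total squared distance at most one from it. Hence the eigenvalues of $K$ after the largest $D'$ sum to at most one, and the trace in question is at most $D'+1$. ∎

**Proof of Corollary 6.1.** Let $h_*=(H/n)^{1/(2\beta+d_*)}\in[1/n,1]$. Choose a dictionary element $(B',h)$ with $h_*/2\le h\le h_*$ and $\|B'-B\|\le1/n$. Then $B'\mathcal S$ is covered by $Ch^{-d_*}$ balls of radius $h$. Moreover,

$$\sup_s|g(Bs)-g(B's)|\le Cn^{-\min(\beta,1)}\le Ch^\beta,$$

and $1/n\le Ch^\beta$.

Apply Lemma C.1 to $\mathcal X=B'\mathcal S$, and use $f(B'\cdot)$ in (4). Composition with $B'$ does not increase the RKHS norm. Dividing the kernel by $\nu\ge1$ multiplies the squared norm by $\nu\le3qH$ and does not increase the effective dimension. With $\varepsilon=1/n$, both $\Lambda$ and $\iota$ are $O(\log n)$. The minimum in (4) is thus at most

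$$Cq\Big[\|V-g(B\,\cdot)\|_{\mu_0}^2+h^{2\beta}+\frac Hnh^{-d_*}\log^{d+1}n\Big].$$

Substituting $h\asymp h_*$ proves the claim. ∎

**Proof of Theorem 6.2.** **Step 1: the processes.** Let $\mathcal X=[0,1]^{d_*}\times\{0\}^{d-d_*}$, and add the two states $s_+=(-1,0,\dots,0)$ and $s_-=(-\frac12,0,\dots,0)$. Take $g:\mathcal X\to[-\frac12,\frac12]$ with mean zero.

At each step, the chain stays in place with probability $\gamma$ and otherwise moves. A move from $x\in\mathcal X$ goes to $s_\pm$ with probability $(1\pm g(x))/2$. A move from $s_\pm$ goes to a uniform point of $\mathcal X$. The reward is zero on $\mathcal X$ and $\pm a/H$ at $s_\pm$, for a small constant $a>0$. Substitution into the Bellman equation verifies that

$$V(s_\pm)=\pm\frac a{1+\gamma},\qquad V(x)=\frac{a\gamma}{(1+\gamma)^2}\,g(x).$$

The stationary law is $\mu=\frac12\mathrm{Unif}(\mathcal X)+\frac12\mathrm{Unif}\{s_+,s_-\}$.

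**Step 2: mixing.** The number of moves in $\tau$ steps is $\mathrm{Bin}(\tau,1/H)$. Given that number, if it is at least two, the state follows one of the two uniform laws, as determined by its parity and the starting state. The total variation distance to $\mu$ is therefore at most $(1+\tau)\gamma^{\tau-1}+(1-2/H)^\tau$. This is at most $1/n$ for some $\tau=O(H\log n)$.

**Step 3: testing.** Let $1/h=\lceil(n/H)^{1/(2\beta+d_*)}\rceil$, and partition $\mathcal X$ into $D=h^{-d_*}$ cubes with corners $x_i$. Fix a nonzero smooth function $\psi$ with mean zero, supported inside the open unit cube. For $\theta\in\{0,1\}^D$, put

$$g_\theta(x)=ah^\beta\sum_i\theta_i\,\psi\big((x-x_i)/h\big).$$

For small $a$, these functions are bounded by $1/2$, and each $V$ extends to $\mathbb R^d$ with $C^\beta$ norm at most one. To see this, extend $g_\theta$ by zero in its own coordinates and constantly in the others, and add fixed smooth bumps at $s_\pm$.

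Let $\theta,\theta'$ differ in one coordinate. The divergence between the two transition laws at $x\in\mathcal X$ is at most $\frac4{3H}(g_\theta(x)-g_{\theta'}(x))^2$, and it is zero at $s_\pm$. By stationarity and the chain rule, the divergence between the trajectory laws is at most $C(n/H)h^{2\beta+d_*}\le C$.

Assouad's lemma [27, Theorem 2.12] states that if neighbouring laws have divergence at most $\alpha$, then every estimator of $\theta$ has worst-case expected Hamming error at least $De^{-\alpha}/4$. Decode $\theta_i$ by choosing, on cube $i$, the candidate value function nearer to $\tilde V$ in $L^2(\mu)$. Each wrong coordinate contributes at least $ch^{2\beta+d_*}$ to $\|\tilde V-V\|_\mu^2$. The worst-case risk is thus at least $c'h^{2\beta}$, as claimed. ∎

**Proof of Theorem 6.3.** We may assume $\mathcal R(0)<\infty$. Norms and inner products here are those of $L^2[0,1]$. When $g=0$, the rewards are independent and centered given the states, so

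$$\mathcal R(0)=H^{-2}\,\mathbb E\sum_t\|\lambda_t\|^2.$$

Let $e_j(x)=\sqrt2\cos(2\pi jx)$ and $T_j=\sum_t\langle\lambda_t,e_j\rangle e_j(s_t)$. Cauchy–Schwarz and Bessel's inequality give

$$\sum_j\mathbb ET_j^2\le4n\,\mathbb E\sum_t\|\lambda_t\|^2=4nH^2\mathcal R(0).$$

Put $J=1+\lfloor16nH^2\mathcal R(0)\rfloor$. Some $j\in\{1,\dots,J\}$ has $\mathbb ET_j^2\le1/4$. The function $g=e_j/(10J)$ has mean zero, is bounded by one, and is 1-Lipschitz.

The law of the states does not depend on $g$. Given the states, $\langle\tilde V-V,e_j\rangle$ has mean $(T_j-1)/(10JH)$. By Jensen's inequality,

$$\mathcal R(g)\ge\frac{\mathbb E(1-T_j)^2}{100J^2H^2}\ge\frac1{400J^2H^2}.$$

Since $J\le1+16nH^2\mathcal R(0)$, the theorem follows. ∎
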